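\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumptions}
\newtheorem{cond}[thm]{Condition}
\numberwithin{equation}{section}

\title{The Limiting Accuracy of Noise Tolerant SQP\\ for Inequality Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise tolerant methods for nonconvex optimization are known to visit a region of nearly stationary points infinitely often. We determine how far from stationarity the iterates can move between visits. Consider the line search SQP method of Oztoprak and Byrd at noise level $\eta$, on a regular problem with $n\geq2$ variables and $r>n$ bounded derivatives, and let $q=(r-n)/(r-1)$. We show that every sufficiently late iterate has KKT residual $O(\eta^{q/2})$. Under linear independence and strict complementarity, and in particular without constraints, the bound improves to $O(\eta^{2q/3})$. No second order condition is assumed. Both bounds are attained, whatever uniformly positive definite and bounded Hessian approximations are used. For $r<n$ the error need not vanish with the noise, and for analytic problems the optimal exponents are $1/2$ and $2/3$. The analysis also raises the known exponent $q/2$ for the biased stochastic gradient method to its optimal value $2q/3$.
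\end{abstract}

\section{Introduction}

When the objective and the constraints of a problem are evaluated with errors that do not diminish, an algorithm cannot be expected to converge to a stationary point. The usual expectation is that it reaches a neighborhood of the stationary points, whose size is set by the noise, and then remains there. Practice relies on the second half of this expectation whenever a method is run for a fixed budget and one of its last iterates is returned.

For nonconvex problems, the theory of noise tolerant methods supports only the first half. Methods that relax their acceptance tests in the manner of \cite{BBN} have been shown to reach a \emph{critical region} of nearly stationary points, or to have a small error on average \cite{SN,OBN,BSZ}. For inequality constraints, Oztoprak and Byrd \cite{OB} prove that their sequential quadratic programming (SQP) method enters the critical region infinitely often. Between visits, they bound the merit function in terms of its largest value on the region. This does not make the stationarity error small. Their implementation returns one of the last hundred iterates, and they note that the choice of the final point is unresolved.

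In this paper, we find the worst-case size of the excursions from the critical region. Let $\eta$ be the error in the derivatives plus the square root of the error in the function values. Suppose that the problem has $n\geq2$ variables and $r$ bounded derivatives, and put $q=(r-n)/(r-1)$. The limit inferior of the KKT residual is $O(\eta)$. The worst-case limit superior is as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $r>n$ & analytic & $r<n$\\
\hline
Mangasarian--Fromovitz regularity & $\eta^{q/2}$ & $\eta^{1/2}$ & constant\\
With LICQ and strict complementarity, or no constraints & $\eta^{2q/3}$ & $\eta^{2/3}$ & constant\\
\hline
\end{tabular}
\end{center}
The first column is sharp up to constant factors, and the exponents in the second cannot be increased. Thus the limiting accuracy is in general not proportional to the noise, even for polynomials in two variables, and a single bound constraint can change its order. We also determine what is gained by returning the best of the last $T$ iterates.

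The closest earlier result is due to Tadi\'c and Doucet \cite{TD}. For the unconstrained stochastic gradient method with bias $\eta$, they bound the limit superior of the gradient norm by $O(\eta^{q/2})$, and by $O(\eta^{1/2})$ for analytic functions. They control the oscillation of the objective values with Yomdin's quantitative Sard theorem \cite{Y,YC}, and Section~\ref{sec:osc} adapts that argument to SQP. Related bounds for inexact subgradient methods are given in \cite{SZ,BLMP}. The failure for $r<n$ has its origin in Whitney's function that is not constant on a connected critical set \cite{W}; for its effect on perturbed gradient flows see \cite{H}. Our staircase in Section~\ref{sec:stair} is a quantitative form of Whitney's construction. To our knowledge, the exponent $2q/3$, the matching lower bounds, and the bounds for SQP are new.

The exponent $q/2$ comes from the fact that an iterate with residual $G$ lowers the merit function by about $G^2$. Our main observation is that, if the active set does not change, an excursion on which the residual rises to $G$ \emph{and comes back} must lower it by about $G^{3/2}$. An excursion with a smaller decrease stays where the Lagrangian is nearly quadratic, as in the ``improve or localize'' argument of \cite{JNJ}. We show that on a quadratic, of any signature and conditioning, a descent sequence cannot make such an excursion. At a weakly active inequality no single quadratic describes the problem, and the argument and its conclusion both fail.

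Section 2 states the assumptions and the algorithm. Section 3 proves the upper bounds, and Section 4 constructs the examples that attain them.

\section{The Noise Tolerant SQP Algorithm}

The problem is
\begin{equation}\label{eq:nlp}
\min_{x\in\R^n}\ f(x)\ \ :\ \ c(x)\leq0,
\end{equation}
where $n\geq2$ and $c=(c^1,\dots,c^m)$. We allow $m=0$. The columns of $\nabla c$ are the constraint gradients, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones, and $v(x)=\|\max\{c(x),0\}\|_\infty$. Below, $\Omega$ is a closed ball and $\Delta>0$ is a parameter of the algorithm.

\begin{assum}[Assumptions on the problem]\label{as:nlp}\
\begin{enumerate}
\item For an integer $r\geq2$, the functions $f$ and $c^i$ belong to $C^{r-1,1}(\Omega)$. Their values, their derivatives through order $r-1$, and the Lipschitz constants of these derivatives are bounded by $L$.
\item Every evaluation $(\tilde f,\tilde g,\tilde c,\tilde J)$ at a point $x$ satisfies
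\[
|\tilde f-f(x)|\leq\epsilon_f,\quad \|\tilde g-\nabla f(x)\|\leq\epsilon_g,\quad
|\tilde c^i-c^i(x)|\leq\epsilon_c,\quad \|\tilde J^i-\nabla c^i(x)\|\leq\epsilon_J
\]
for all $i$. The errors are otherwise arbitrary, and may differ between evaluations.
\item There is $\kappa>0$ such that for every $x\in\Omega$ some $\bar d$ with $\|\bar d\|\leq\Delta$ satisfies
\begin{equation}\label{eq:mf}
c(x)+\nabla c(x)^T\bar d\leq(v(x)-\kappa)\mathbf 1.
\end{equation}
\end{enumerate}
\end{assum}

By compactness, the last item holds if the Mangasarian--Fromovitz constraint qualification holds at the feasible points of $\Omega$ and $v$ has no infeasible stationary point in $\Omega$. It takes the place of the assumption in \cite{OB} that the multipliers of the subproblems are bounded.

\subsection{Definitions}

\paragraph{Noise level.} We put
\[
\eta=\epsilon_g+\epsilon_J+\sqrt{\epsilon_f+\epsilon_c}>0,\qquad q=\frac{r-n}{r-1}.
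\]
The terms of $\eta$ are comparable for finite difference derivatives, and in the experiments of \cite{OB}. By the \emph{analytic case} we mean that $f$ and $c$ are real analytic on a neighborhood of $\Omega$. In that case $q$ stands for $1$, and the hypothesis $r>n$ is regarded as satisfied.

\paragraph{Limiting accuracy.} We measure stationarity by the KKT residual of the true problem,
\[
R(x,\lambda)=\|\nabla f(x)+\nabla c(x)\lambda\|+\|\min\{\lambda,-c(x)\}\|,\qquad
R(x)=\inf_{\lambda\geq0}R(x,\lambda).
\]
For $m=0$ this is $\|\nabla f(x)\|$. For a sequence $\{x_k\}$ and an integer $T\geq1$, let
\[
E_T=\limsup_{k\to\infty}\ \min_{0\leq j<T}R(x_{k+j}).
\]
Thus $E_1$ is the limiting accuracy of the last iterate, and no rule that selects one of the last $T$ iterates can have a limiting accuracy better than $E_T$.

\subsection{Algorithm Description}

Algorithm~\ref{alg} is the method of \cite{OB}, with the fixed radius used in its analysis. Subscripts $k$ denote evaluations at $x_k$, and
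\[
\tilde l_k(d)=\|\max\{\tilde c_k+\tilde J_k^Td,0\}\|_\infty,\qquad
\tilde v_k=\tilde l_k(0),\qquad
\tilde\phi=\tilde f+\pi\|\max\{\tilde c,0\}\|_\infty .
\]
We make two conventions explicit. The penalty parameter changes only when its test fails, and a line search that finds no acceptable steplength returns zero.

\begin{algorithm}[ht]
\caption{SQP with relaxations \cite{OB}}\label{alg}
\begin{algorithmic}[1]
\State \textit{[Initialize.]} Choose $x_0$, $\Delta>0$, $\pi\geq1$ and $\theta_1,\theta_2\in(0,1)$. Set $k=0$.
\State \textit{[Relaxation.]} Compute $\rho_k=\min_{\|d\|\leq\Delta}\tilde l_k(d)$.
\State \textit{[Direction.]} Let $d_k$ minimize $\tilde g_k^Td+\frac12d^TH_kd$ subject to $\tilde c_k+\tilde J_k^Td\leq\rho_k\mathbf 1$.
\State \textit{[Penalty parameter.]} With $\nu_k=\tilde v_k-\tilde l_k(d_k)$, test whether the predicted reduction satisfies
\begin{equation}\label{eq:pen}
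P_k:=-\tilde g_k^Td_k-\tfrac12d_k^TH_kd_k+\pi\nu_k\ \geq\ \theta_1\pi\nu_k .
\end{equation}
If not, replace $\pi$ by the smallest value that is at least $1.1\pi$ and satisfies \eqref{eq:pen}.
\State \textit{[Line search.]} With $\epsilon_R=\epsilon_f+\pi\epsilon_c$, let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with
\begin{equation}\label{eq:ls}
\tilde\phi(x_k)-\tilde\phi(x_k+\alpha d_k)\geq\theta_2\alpha P_k-2\epsilon_R .
\end{equation}
\State Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 2.
\end{algorithmic}
\end{algorithm}

We have $\nu_k\geq\tilde v_k-\rho_k\geq0$. If $\nu_k=0$, then $d=0$ is feasible in Step 3 and \eqref{eq:pen} holds. Hence Step 4 is well defined, and $P_k\geq0$ after it.

\section{Convergence Analysis}

\begin{assum}[Assumptions on the algorithm]\label{as:alg}
For all $k$, the points $x_k$ and $x_k+d_k$ lie in $\Omega$, and $H_k$ is symmetric with $\sigma_nI\preceq H_k\preceq\sigma_1I$, where $\sigma_n>0$.
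\end{assum}

Assumptions~\ref{as:nlp} and \ref{as:alg} apply to every run of Algorithm~\ref{alg} in this section. Constants may depend on $n,m,r,L,\kappa,\Omega,\sigma_1,\sigma_n$ and the parameters in Step 1. In the analytic case, and in Theorem~\ref{thm:strong} when $m>0$, they may also depend on the functions themselves. They never depend on the noise or on $T$. The value of $C$ may change from line to line.

\subsection{Progress of One Iteration}

The analysis is carried out in terms of the computable quantity
\[
\zeta_k=(P_k+\eta^2)^{1/2}.
\]

\begin{lem}\label{lem:step}
There are $b\geq1$ and $\eta_0>0$ such that, if $\eta\leq\eta_0$, the penalty parameter is eventually equal to a constant $\pi\leq b$. With $\phi_k=f(x_k)+\pi v(x_k)$, all large $k$ satisfy
\begin{gather}
\phi_{k+1}\leq\phi_k-\zeta_k^2/b+b\eta^2,\label{eq:descent}\\
\|d_k\|\leq b\zeta_k,\qquad R(x_k)\leq b\zeta_k,\qquad v(x_k)\leq b\zeta_k^2.\label{eq:size}
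\end{gather}
If in addition $\zeta_k\leq1/b$, then any multiplier $\lambda_k$ of Step 3 satisfies
\begin{gather}
\|\lambda_k\|_1\leq b,\qquad R(x_k,\lambda_k)\leq b\zeta_k,\qquad
\sum_i\lambda_k^i|c^i(x_k)|\leq b\zeta_k^2,\label{eq:mult}\\
|\phi_k-f(x_k+d_k)|\leq b\zeta_k^2,\qquad
|c^i(x_k+d_k)|\leq b\zeta_k^2\ \text{ whenever }\lambda_k^i>0.\label{eq:trial}
\end{gather}
\end{lem}

\begin{proof}
Take $\eta_0\leq1$ so small that $2\epsilon_c+\Delta\epsilon_J\leq\kappa/2$. The vector in \eqref{eq:mf} then satisfies $\tilde c_k+\tilde J_k^T\bar d\leq(\tilde v_k-\kappa/2)\mathbf 1$.

Suppose first that $\tilde v_k\geq\kappa/4$. Then $\nu_k\geq\kappa/4$. Since $\tilde g_k$ and $d_k$ are bounded, \eqref{eq:pen} holds for all $\pi\geq C$. After Step 4 we have $P_k\geq\theta_1\kappa/4$. So $\|d_k\|^2\leq CP_k$, and for large $b$ we have \eqref{eq:size} and $\zeta_k>1/b$.

Suppose next that $\tilde v_k<\kappa/4$. Then $\rho_k=0$, $\nu_k=\tilde v_k$, and
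\begin{equation}\label{eq:kkt}
\tilde g_k+H_kd_k+\tilde J_k\lambda_k=0,\qquad
\min\{\lambda_k,-\tilde c_k-\tilde J_k^Td_k\}=0 .
\end{equation}
Multiplying the first equation by $\bar d-d_k$ gives
\[
\tfrac\kappa4\|\lambda_k\|_1\leq-\lambda_k^T(\tilde c_k+\tilde J_k^T\bar d)
=(\tilde g_k+H_kd_k)^T(\bar d-d_k)\leq C,
\]
and multiplying it by $d_k$ gives
\begin{equation}\label{eq:pred}
P_k=\tfrac12d_k^TH_kd_k-\lambda_k^T\tilde c_k+\pi\tilde v_k .
\end{equation}
As $\lambda_k^T\tilde c_k\leq C\tilde v_k$, the test \eqref{eq:pen} again holds for all $\pi\geq C$. Therefore $\pi$ is bounded and changes finitely often.

In the second case, \eqref{eq:pen} gives $\tilde v_k\leq P_k/\theta_1$. By \eqref{eq:pred}, the quantities $\|d_k\|^2$ and $\sum_i\lambda_k^i|\tilde c_k^i|\leq2\|\lambda_k\|_1\tilde v_k-\lambda_k^T\tilde c_k$ are then at most $CP_k$. By the definition of $P_k$, so is $|\tilde g_k^Td_k|$. The errors are at most $\zeta_k^2$ in the values and $\zeta_k$ in the gradients, so these bounds and \eqref{eq:kkt} give \eqref{eq:size} and \eqref{eq:mult}. Moreover,
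\[
f(x_k+d_k)=f(x_k)+\tilde g_k^Td_k+O(\zeta_k^2),\qquad
c(x_k+d_k)=\tilde c_k+\tilde J_k^Td_k+O(\zeta_k^2),
\]
which gives \eqref{eq:trial}.

It remains to prove \eqref{eq:descent}. By Taylor's theorem and the convexity of $\tilde l_k$, for $\alpha\in(0,1]$,
\[
\tilde\phi(x_k)-\tilde\phi(x_k+\alpha d_k)\geq
\alpha P_k-2\epsilon_R-C\alpha\eta\|d_k\|-C\alpha^2\|d_k\|^2 .
\]
In both cases $\|d_k\|^2\leq CP_k$. Hence there are constants $K$ and $\bar\alpha>0$ such that $P_k\geq K\eta^2$ implies $\alpha_k\geq\bar\alpha$. Every iteration satisfies $\phi_k-\phi_{k+1}\geq\theta_2\alpha_kP_k-4\epsilon_R$, and $\epsilon_R\leq C\eta^2$. Whether or not $P_k\geq K\eta^2$, it follows that $\phi_k-\phi_{k+1}\geq\theta_2\bar\alpha\zeta_k^2-C\eta^2$.
\end{proof}

\subsection{Oscillation of the Merit Function}\label{sec:osc}

By \eqref{eq:descent}, the merit function can rise only at nearly stationary points, and only in small steps. Its total rise is therefore limited by the measure of the nearly stationary values.

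\paragraph{Nearly stationary values.} We use the following theorem of Yomdin \cite{Y,YC}. Let $\mathcal P$ be a polynomial of degree at most $r$ on $\R^N$, and let $\gamma>0$. The values of $\mathcal P$ at those points of a ball of radius $\varrho$ where $\|\nabla\mathcal P\|\leq\gamma$ can be covered by $C(N,r)$ intervals of length $\gamma\varrho$.

\begin{lem}\label{lem:sard}
Let $r>n$, $\eta\leq1$ and $K\geq1$. Let $V$ be the set of numbers $t$ for which there are $z\in\Omega$ and $\lambda$ with $\|\lambda\|_1\leq K$ such that
\[
|t-f(z)|\leq K\eta^2,\qquad \|\nabla f(z)+\nabla c(z)\lambda\|\leq K\eta,\qquad
|c^i(z)|\leq K\eta^2\ \text{ whenever }\lambda^i\neq0 .
\]
Then $V$ is covered by intervals of total length at most $C\eta^q$, where $C$ also depends on $K$.
\end{lem}

\begin{proof}
We may fix the support $A$ of $\lambda$, since there are $2^m$ possibilities. Let
\begin{equation}\label{eq:lag}
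\mathcal L_A(x,\lambda)=f(x)+\sum_{i\in A}\lambda^ic^i(x),\qquad\lambda\in\R^A .
\end{equation}
Put $h=\eta^{1/(r-1)}$, so that $\eta h=h^r$ and $\eta^2\leq h^r$. Cover $\Omega$ by $Ch^{-n}$ balls of radius $h$ with centers in $\Omega$. For a ball with center $\bar x$, replace $f$ and $c^i$ in $\mathcal L_A(\bar x+hu,\lambda)$ by their Taylor polynomials of degree $r-1$ at $\bar x$. The result $\mathcal P(u,\lambda)$ is a polynomial of degree at most $r$. If $t$, $z=\bar x+hu$ and $\lambda$ are as in the statement and $\|u\|\leq1$, then
\[
\|\nabla_u\mathcal P\|\leq Ch(\eta+h^{r-1})\leq Ch^r,\qquad
\|\nabla_\lambda\mathcal P\|+|t-\mathcal P|\leq C(\eta^2+h^r)\leq Ch^r .
\]
By Yomdin's theorem, these $t$ are covered by $C$ intervals of length $Ch^r$. The total length over all balls is $Ch^{r-n}=C\eta^q$.

In the analytic case, the \L ojasiewicz gradient inequality \cite{L} implies that every point $\bar y$ has a neighborhood on which $|\mathcal L_A(y)-\mathcal L_A(\bar y)|\leq C\|\nabla\mathcal L_A(y)\|$. Finitely many such neighborhoods cover $\Omega\times\{\|\lambda\|_1\leq K\}$. So $V$ lies within $C\eta$ of a fixed finite set.
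\end{proof}

\paragraph{A bound for all late iterates.} The oscillation of the merit function limits the total predicted reduction in any late window of iterations.

\begin{thm}\label{thm:weak}
Let $r>n$. There are $C$ and $\eta_0>0$ such that, for $\eta\leq\eta_0$, every run of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:osc}
\limsup_{k\to\infty}\phi_k-\liminf_{k\to\infty}\phi_k\leq C\eta^q,
\end{equation}
and, for every $T\geq1$,
\begin{equation}\label{eq:window}
E_T\leq b\,\limsup_{k\to\infty}\min_{0\leq j<T}\zeta_{k+j}\leq C\left(\eta+\sqrt{\eta^q/T}\right).
\end{equation}
In particular, $\limsup R(x_k)\leq C\eta^{q/2}$, $\limsup v(x_k)\leq C\eta^q$, and $\liminf R(x_k)\leq C\eta$.
\end{thm}

\begin{proof}
Let $\liminf\phi_k<t<\limsup\phi_k$. There are arbitrarily large $k$ with $\phi_k\leq t<\phi_{k+1}$. For these, \eqref{eq:descent} gives $t-\phi_k\leq b\eta^2$ and $\zeta_k\leq b\eta$, which is at most $1/b$ for small $\eta_0$. By \eqref{eq:size}--\eqref{eq:trial}, the pair $(x_k+d_k,\lambda_k)$ shows that $t\in V$ for a suitable constant $K$. Lemma~\ref{lem:sard} now gives \eqref{eq:osc}. Summing \eqref{eq:descent} over $T$ consecutive iterations gives
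\[
\min_{0\leq j<T}\zeta_{k+j}^2\leq b(\phi_k-\phi_{k+T})/T+b^2\eta^2 ,
\]
and \eqref{eq:window} follows. For the last claims, use \eqref{eq:size} and take $T=1$ or let $T\to\infty$.
\end{proof}

The middle term of \eqref{eq:window} supplies a rule for the final point: among the last $T$ iterates, return the one with the smallest $P_k$. Its limiting accuracy is $O(\eta)$ once $T\geq\eta^{q-2}$.

\subsection{A Stronger Bound under Strict Complementarity}

\paragraph{The cost of an excursion.} The next lemma is the central step. It concerns arbitrary sequences, and the Hessian in it may be indefinite or singular.

\begin{lem}\label{lem:exc}
Let $b\geq1$ and $\eta,D\in(0,1]$. Let $F$ be a function on a convex set in $\R^N$ whose Hessian is bounded in norm by $b$ and is $b$-Lipschitz. Suppose that points $y_k$ of this set and numbers $\phi_k$ and $\zeta_k\geq0$ satisfy, for all large $k$ and $l$, inequality \eqref{eq:descent} and
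\begin{equation}\label{eq:abs}
\|\nabla F(y_k)\|\leq b\zeta_k,\quad \|y_{k+1}-y_k\|\leq b\zeta_k,\quad
|\phi_k-F(y_k)|\leq b\zeta_k^2,\quad |\phi_k-\phi_l|\leq D .
\end{equation}
Then $\limsup\zeta_k\leq C(\eta+D^{2/3})$, where $C$ depends only on $b$ and $N$.
\end{lem}

\begin{proof}
Discard the initial terms, so that the hypotheses hold for all indices. Since $\phi_k$ is bounded, \eqref{eq:descent} forces $\zeta_k\leq2b\eta$ infinitely often. Let $k_*$ be any index after the first such $k$, and let $G=\zeta_{k_*}$. By \eqref{eq:descent}, $G\leq2b$.

We use a number $\delta\in(0,1/(2b)]$ that will be chosen small in terms of $b$ and $N$. The constants $C$ and $K$ in this proof do not depend on $\delta$. Define the levels
\[
\mu_j=\delta^{N+1-j}G,\qquad j=0,\dots,N+1 .
\]
It suffices to derive a contradiction from
\begin{equation}\label{eq:contra}
\delta\mu_0\geq\eta+D^{2/3}.
\end{equation}

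\emph{Step 1: localization.} By \eqref{eq:contra}, $\mu_0\geq2b\eta$. Let $k_-<k_*<k_+$ be the nearest indices with $\zeta_k\leq\mu_0$, and let $Y$ be the convex hull of $y_{k_-},\dots,y_{k_+}$. For $k_-<k<k_+$ we have $\phi_k-\phi_{k+1}\geq\zeta_k^2/(2b)\geq\mu_0\zeta_k/(2b)$. Hence
\[
\operatorname{diam}Y\leq b\mu_0+2b^2D/\mu_0 .
\]
Since $\mu_0\leq2b\delta$ and $D^2\leq\delta^3\mu_0^3$, we get $(\operatorname{diam}Y)^2\leq C\delta\mu_0$. Let $Q$ be the quadratic Taylor polynomial of $F$ at $y_{k_*}$. For small $\delta$,
\[
\|\nabla F-\nabla Q\|\leq\mu_0\quad\text{on }Y .
\]
Choose orthonormal coordinates in which $Q(y)=\sum_iQ_i(y^i)$, ordered so that the numbers $\omega_i=Q_i''$ satisfy $|\omega_1|\leq\dots\leq|\omega_N|\leq b$. Write $g_k=\nabla Q(y_k)$. Then
\begin{equation}\label{eq:g}
\|g_k\|\leq b\zeta_k+\mu_0\quad(k_-\leq k\leq k_+),\qquad
|g^i_{k+1}-g_k^i|\leq b|\omega_i|\zeta_k .
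\end{equation}

\emph{Step 2: removal of the small components.} Let $j\in\{1,\dots,N\}$ be the least index such that $|g^j_{k'}|\geq\mu_j$ for some $k'\in[k_-,k_+]$. If there is none, put $j=N+1$ and $k'=k_*$. Let $\mu=\mu_{j-1}$, so that $\mu_j=\mu/\delta$ and $\mu\geq\mu_0\geq\eta$. Define
\[
\Psi_k=\phi_k-F(y_k)+\sum_{i\geq j}Q_i(y_k^i).
\]
For $i<j$, the affine function $Q_i'$ is bounded by $\mu$ on $Y$. So the gradient of $F-\sum_{i\geq j}Q_i$ is bounded by $(1+\sqrt N)\mu$ on $Y$, and \eqref{eq:descent} gives
\[
\Psi_k-\Psi_{k+1}\geq\zeta_k^2/b-b\mu^2-(1+\sqrt N)b\mu\zeta_k,\qquad k_-\leq k<k_+ .
\]
There is $K\geq1$ such that the right side is at least $\zeta_k^2/(2b)$ when $\zeta_k>K\mu$. Otherwise it is at least $-C\mu^2$.

By the choice of $k'$ and \eqref{eq:g}, $\zeta_{k'}\geq(\mu_j-\mu_0)/b$, which exceeds $K\mu$ for small $\delta$. Let $l_-<k'<l_+$ be the nearest indices with $\zeta_k\leq K\mu$. They lie in $[k_-,k_+]$, and summation gives
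\begin{equation}\label{eq:sum}
\sum_{l_-<k<l_+}\zeta_k^2\leq2b(\Psi_{l_-}-\Psi_{l_+})+C\mu^2 .
\end{equation}

\emph{Step 3: the contradiction.} If $j=N+1$, then $|\Psi_{l_\pm}|\leq C\mu^2$ by \eqref{eq:abs}. So \eqref{eq:sum} gives $\mu_j^2=\zeta_{k_*}^2\leq C\mu^2$.

Suppose that $j\leq N$. By \eqref{eq:g}, $\|g_{l_\pm}\|\leq C\mu$, which is less than $\mu_j$ for small $\delta$. So $g_k^j$ is not constant in $k$, and $\omega_j\neq0$. For $i\geq j$ we therefore have $|\omega_i|\geq|\omega_j|>0$, and $Q_i(y_k^i)$ equals $(g_k^i)^2/(2\omega_i)$ up to a constant. It follows that $|\Psi_{l_-}-\Psi_{l_+}|\leq C\mu^2(1+1/|\omega_j|)$, and \eqref{eq:sum} gives
\[
|\omega_j|\sum_{l_-<k<l_+}\zeta_k^2\leq C\mu^2 .
\]
On the other hand, \eqref{eq:g} shows that $|g^j_{l_-+1}|\leq C\mu$. For $l_-<k<l_+$ we have $\zeta_k>\mu_0$, and \eqref{eq:g} shows that $(g^j_{k+1})^2-(g_k^j)^2\leq C|\omega_j|\zeta_k^2$. Summing up to $k'$, we again obtain $\mu_j^2\leq(g^j_{k'})^2\leq C\mu^2$.

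In both cases $\delta^{-2}\leq C$, which is false for small $\delta$.
\end{proof}

\paragraph{Application to SQP.} We apply the lemma to the Lagrangian, as a function of the primal and dual variables together. This requires the active set to settle.

\begin{cond}\label{cond:sc}
At every KKT point of \eqref{eq:nlp} in $\Omega$, the gradients of the active constraints are linearly independent (LICQ) and their multipliers are positive.
\end{cond}

The condition is void for $m=0$. It allows saddle points, singular reduced Hessians, and KKT points that are not isolated.

\begin{thm}\label{thm:strong}
Let $r>n$ and let Condition~\ref{cond:sc} hold. There are $C$ and $\eta_0>0$ such that, for $\eta\leq\eta_0$, every run of Algorithm~\ref{alg} satisfies
\[
\limsup_{k\to\infty}R(x_k)\leq C\eta^{2q/3},\qquad \limsup_{k\to\infty}v(x_k)\leq C\eta^{4q/3}.
\]
\end{thm}

\begin{proof}
There is $\kappa_1>0$ with the following property. Let $x\in\Omega$, $\lambda\geq0$, $\|\lambda\|_1\leq b$ and $R(x,\lambda)<\kappa_1$, and put $A=\{i:\lambda^i\geq\kappa_1\}$. Then $c^i(x)\leq-\kappa_1$ for $i\notin A$, and $\|\nabla c^A(x)u\|\geq\kappa_1\|u\|$ for all $u\in\R^A$. Indeed, counterexamples with $\kappa_1\to0$ would have a subsequence converging to a KKT pair. By strict complementarity, $A$ would eventually be the active set of that pair, and LICQ would give a contradiction.

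By \eqref{eq:window}, $\zeta_k\leq C\eta^{q/2}$ for large $k$. For small $\eta_0$, the property therefore applies to $(x_k,\lambda_k)$, with a set $A_k$. By \eqref{eq:mult},
\begin{equation}\label{eq:active}
|c^i(x_k)|\leq b\zeta_k^2/\kappa_1\quad(i\in A_k),\qquad c^i(x_k)\leq-\kappa_1\quad(i\notin A_k).
\end{equation}
Since $\|x_{k+1}-x_k\|\leq b\zeta_k$ is small, $A_k$ is eventually a fixed set $A$.

Let $\hat\lambda_k$ minimize $\|\nabla f(x_k)+\nabla c^A(x_k)\lambda\|$ over $\R^A$. The singular values of $\nabla c^A(x_k)$ are at least $\kappa_1$, so $\|\hat\lambda_k\|\leq C$ and $\|\hat\lambda_{k+1}-\hat\lambda_k\|\leq C\|x_{k+1}-x_k\|$. Take $F=\mathcal L_A$ from \eqref{eq:lag} and $y_k=(x_k,\hat\lambda_k)$. As $r\geq3$, the Hessian of $F$ is bounded and Lipschitz on the product of $\Omega$ with a ball.

For $i\notin A$, \eqref{eq:mult} gives $\lambda_k^i\leq b\zeta_k$. Comparing $\hat\lambda_k$ with $\lambda_k^A$, we get $\|\nabla_xF(y_k)\|\leq C\zeta_k$. By \eqref{eq:active} and \eqref{eq:size}, both $\|\nabla_\lambda F(y_k)\|$ and $|\phi_k-F(y_k)|$ are at most $C\zeta_k^2$. Together with \eqref{eq:osc}, this verifies \eqref{eq:abs} with a larger constant $b$ and with $D=C\eta^q$. Lemma~\ref{lem:exc} gives $\limsup\zeta_k\leq C\eta^{2q/3}$, and \eqref{eq:size} completes the proof.
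\end{proof}

\paragraph{The biased stochastic gradient method.} The same two lemmas improve the exponent $q/2$ of \cite{TD}. In the next result, $\xi_k$ is the bias, and $\xi_k'$ is the part of the error that averages out along a sample path.

\begin{cor}\label{cor:sgd}
Let $m=0$ and $r>n$. Suppose that the iterates $x_{k+1}=x_k-\alpha_k(\nabla f(x_k)+\xi_k+\xi_k')$ lie in $\Omega$, where $0<\alpha_k\to0$ and $\sum\alpha_k=\infty$. Suppose also that $\limsup\|\xi_k\|<\eta\leq\eta_0$, and that $\sum_{i=k}^l\alpha_i\xi_i'\to0$ as $k\to\infty$, uniformly over $l$ with $\sum_{i=k}^l\alpha_i\leq1$. Then $\limsup\|\nabla f(x_k)\|\leq C\eta^{2q/3}$.
\end{cor}

\begin{proof}
Fix a small constant $\tau$, and divide the late iterations into consecutive blocks whose steplengths sum to $\tau_j\in[\tau,2\tau]$. Let $y_j$ be the first iterate of block $j$, and put $\zeta_j=\|\nabla f(y_j)\|+\eta$ and $\phi_j=f(y_j)$. In a late block, the partial sums of $\alpha_k(\xi_k+\xi_k')$ have norm at most $3\tau\eta$. So the largest distance $M$ from $y_j$ reached during the block satisfies $M\leq3\tau\zeta_j+C\tau M$, and $M\leq6\tau\zeta_j$. Consequently,
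\[
\|y_{j+1}-y_j+\tau_j\nabla f(y_j)\|\leq C\tau^2\zeta_j+3\tau\eta .
\]
For small $\tau$, Taylor's theorem gives $\phi_{j+1}\leq\phi_j-\tau\zeta_j^2/8+C\eta^2$, which is \eqref{eq:descent}. Lemma~\ref{lem:sard}, with $z=y_j$, gives \eqref{eq:osc} as before. Lemma~\ref{lem:exc}, with $F=f$, then gives $\limsup\zeta_j\leq C\eta^{2q/3}$. Finally, $\|\nabla f(x_k)\|\leq C\zeta_j$ throughout block $j$.
\end{proof}

\section{Worst-Case Examples}

The examples share one mechanism. Noise carries the iterates up a long, nearly flat path from a valley to a ridge. The ridge lies very close to the valley, so the fall back is steep.

We write $s$ and $t$ for the first and last coordinates of $x$, and $e_1$ and $e_n$ for the corresponding unit vectors. Two cases are treated together:
\[
p=2:\ \ S_2(u)=2u-u^2,\ \text{ constraint }t\geq0;\qquad
p=3:\ \ S_3(u)=3u^2-2u^3,\ \text{ no constraints}.
\]
Both profiles rise from $S_p(0)=0$ to $S_p(1)=1$, with $S_p'(1)=0$. They satisfy $0<S_p'\leq2$ on $(0,1)$ and $S_p'\geq\frac12$ on $[\frac14,\frac34]$. For $p=2$, condition \eqref{eq:mf} holds with $\kappa=\Delta$, and $R(x)\geq\min\{\partial_tf(x),t\}$.

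Unless stated otherwise, the noise bounds are
\begin{equation}\label{eq:levels}
\epsilon_g=\epsilon,\qquad0<\epsilon_f\leq\epsilon^2,\qquad\epsilon_c=\epsilon_J=0,
\end{equation}
so that $\epsilon\leq\eta\leq2\epsilon$. The iterates will be feasible, and the only error will be $\xi_k=\tilde g_k-\nabla f(x_k)$. If $\nabla f$ is $\sigma_n$-Lipschitz, then $f(x_k)-f(x_k+d_k)\geq P_k+\xi_k^Td_k$. Hence
\begin{equation}\label{eq:accept}
\alpha_k=1\qquad\text{whenever}\qquad-\xi_k^Td_k\leq2\epsilon_f .
\end{equation}

\subsection{Polynomials in Two Variables}

\begin{prop}\label{prop:poly}
Let $a\geq2$ be an integer, $p\in\{2,3\}$, and $f(s,t)=\frac1{12}s^{pa}S_p(t/s^a)$; that is,
\[
f=\tfrac1{12}(2s^at-t^2)\ \text{ with }t\geq0,\qquad\text{or}\qquad f=\tfrac1{12}(3s^at^2-2t^3).
\]
For every small $\epsilon$, Algorithm~\ref{alg} with $H_k=I$ has a periodic run with
\[
E_1\geq\tfrac1{24}(\epsilon/a)^{(p-1)a/(pa-1)} .
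\]
\end{prop}

\begin{proof}
Near the origin, $\nabla f$ is $1$-Lipschitz. Let $\bar s=(\epsilon/a)^{1/(pa-1)}$ and $w=\bar s^a$. On the region $0\leq s\leq\bar s$, $0\leq t\leq s^a$, we have $|\partial_sf|\leq\epsilon/4$. Start at $(\bar s,0)$.

On the lower edge, $\nabla f$ is zero if $p=3$, and is a nonnegative multiple of $e_n$ if $p=2$. The error $\xi_k=-d$ therefore produces any short step $d$ along this edge, and we move to the origin. On the upper edge $\partial_tf=0$, so $\|\nabla f\|\leq\epsilon/4$, and reporting $\tilde g_k=-d$ produces any short feasible step $d$. We move along this edge to $(\bar s,w)$ and take one short step downward. All these steps satisfy \eqref{eq:accept} if they are short enough.

From then on, let $\xi_k=-\partial_sf(x_k)e_1$. The steps are vertical, so $\xi_k^Td_k=0$. The ratio $u=t/w$ is replaced by $\max\{0,u-\frac1{12}w^{p-2}S_p'(u)\}$, and it decreases to zero in steps of at most $\frac16$. Some iterate thus has $u\in[\frac14,\frac34]$, and there $R\geq w^{p-1}/24$. If $p=2$, the starting point is reached in finitely many steps. If $p=3$, the gradient tends to zero, and a final short step closes the cycle.
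\end{proof}

For $a=2$, the errors are of order $\epsilon^{2/3}$ for a cubic with one bound, and $\epsilon^{4/5}$ for an unconstrained quartic. As $a\to\infty$, the exponents tend to $1/2$ and $2/3$. Hence the exponents of Theorems~\ref{thm:weak} and \ref{thm:strong} for $R$ cannot be increased in the analytic case.

\subsection{Finite Smoothness}\label{sec:stair}

\paragraph{A staircase.} With finitely many bounded derivatives, the nearly flat path can be made much longer. We use a special case of Whitney's extension theorem \cite[Chapter VI, Theorem 4]{S}. Let $\Gamma\subset\R^n$ be closed, and let $W:\Gamma\to[0,1]$ satisfy $|W(x)-W(y)|\leq\|x-y\|^r$. Then $W$ extends to a function in $C^{r-1,1}(\R^n)$, of norm at most $C(n,r)$, whose derivatives of orders $1,\dots,r-1$ vanish on $\Gamma$. The symbol $\asymp$ denotes equality up to constant factors.

\begin{lem}\label{lem:stair}
For each integer $J\geq1$ there are $h>0$, $D\in(0,1]$, a polygon in $[0,1]^n$ from $0$ to $e_n$, and a function $W\in C^{r-1,1}(\R^n)$ of norm at most $C(n,r)$, with the following properties.
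\begin{enumerate}
\item[a.] $\|\nabla W\|\leq C(n,r)h^{r-1}$ on the polygon.
\item[b.] $W=0$ on the ray $\{se_1:s\leq0\}$, $W=D$ on the ray $\{e_n+se_1:s\leq0\}$, and $\nabla W=0$ on both.
\item[c.] If $r>n$, then $h\asymp3^{-J}$ and $D\asymp h^{r-n}$. If $r=n$, then $h\asymp3^{-J}/J$ and $D\asymp J^{-n}$. If $r<n$, then $h\asymp3^{-nJ/r}$ and $D\asymp1$.
\end{enumerate}
\end{lem}

\begin{proof}
We first build a discrete Peano curve. Suppose that a lattice path visits every point of a box once, and runs from the origin to the opposite corner. Place three copies in a row in direction $l$, and reflect the middle one in all coordinates other than $l$. Joining the copies gives a path of the same kind. Starting from a single point, do this for $l=1,\dots,n$ in turn, $J$ times over. Then do it once more for $l=n$, keeping only two copies. This gives a path $a_0,\dots,a_N$ with $N+1=2\cdot3^{nJ}$, $a_0=0$ and $a_N=(2\cdot3^J-1)e_n$. For $0\leq j\leq J$, it visits the points of each cube of the standard partition into cubes of side $3^j$ consecutively.

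Next we widen the gaps between large cubes. Define $\chi(0)=0$ and
\[
\chi(i)-\chi(i-1)=3^{nj/r},\qquad\text{where $3^j$ is the largest power of $3$ dividing $i$}.
\]
Define $h$ by $1/h=\chi(2\cdot3^J-1)\asymp\sum_{j=0}^J3^{J-j}3^{nj/r}$. Put $z_i=h\chi(a_i)$, applying $\chi$ to each coordinate. These are the vertices of the polygon. For $i\neq i'$, choose $j\leq J$ with $3^{nj}\leq|i-i'|<3^{n(j+1)}$. Then $a_i$ and $a_{i'}$ lie in different cubes of side $3^j$, so
\begin{equation}\label{eq:sep}
\|z_i-z_{i'}\|^r\geq h^r3^{nj}\geq3^{-n}h^r|i-i'| .
\end{equation}

For $i<N$, let $\Gamma_i$ be the closed segment obtained by shortening $[z_i,z_{i+1}]$ by $h/2$ at its second end. Let $\Gamma_N=\{z_N\}$. Consecutive sets are at distance $h/2$. The distance between two edges of a product grid is attained at their endpoints, so \eqref{eq:sep} controls the other pairs. With $\beta_0=2^{-r}3^{-n}$, we obtain
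\[
\operatorname{dist}(\Gamma_i,\Gamma_{i'})^r\geq\beta_0h^r|i-i'| .
\]
Add the two rays to $\Gamma_0$ and $\Gamma_N$. The inequality persists, because each ray is closest to any point of $[0,1]^n$ at its endpoint, and the distance between the rays is $\|z_0-z_N\|=1$.

Put $W=\beta_0h^ri$ on $\Gamma_i$, let $D=\beta_0h^rN\leq1$, and extend $W$ by Whitney's theorem. Every point of the polygon is within $h$ of $\bigcup\Gamma_i$, so Taylor's theorem gives (a). Part (b) holds by construction. Part (c) follows from the sum for $1/h$ and from $D\asymp3^{nJ}h^r$.
\end{proof}

\paragraph{Matching lower bounds.} In the next theorem, $H_k$ may depend on all the evaluations so far. Quasi-Newton approximations with safeguarded eigenvalues are therefore included.

\begin{thm}\label{thm:lower}
Fix $n,r\geq2$, the parameters of Algorithm~\ref{alg}, and any rule for choosing $H_k$ with $\sigma_nI\preceq H_k\preceq\sigma_1I$. There are a ball $\Omega$ and positive constants $L,\gamma,\epsilon_0$ such that, for noise bounds \eqref{eq:levels} with $\epsilon\leq\epsilon_0$, the following problems and runs exist and satisfy Assumptions~\ref{as:nlp} and \ref{as:alg}.
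\begin{enumerate}
\item[a.] If $r>n$ and $1\leq T\leq\epsilon^{-q}$: a problem with one bound constraint and a run with
\[
E_T\geq\gamma\sqrt{\epsilon^q/T},
\]
and an unconstrained problem and a run with
\[
E_T\geq\gamma\min\left\{\epsilon^{2q/3},\sqrt{\epsilon^q/T}\right\}.
\]
\item[b.] If $r=n$: an unconstrained problem and a run with $E_1\geq\gamma|\log\epsilon|^{-2n/3}$.
\item[c.] If $r<n$: one unconstrained problem, independent of the noise bounds, and a run with $E_1\geq\gamma$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $W,h,D$ from Lemma~\ref{lem:stair}, $p\in\{2,3\}$, and a width $w\in[D^{1/p},1]$. Let $\Omega$ be the ball about the origin of radius $\sqrt n+6+2\sigma_1/\sigma_n$.

\emph{Step 1: the objective.} Fix a smooth $\beta:\R\to[0,1]$ that equals $0$ for $s\geq0$ and $1$ for $s\leq-1$. Let $\omega(s)=1+(1/w-1)\beta(s+1)$, and define
\[
f(x)=\mu\left[(1-\beta(s))W(x)+\beta(s)\,D\,S_p\big(\omega(s)t\big)\right].
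\]
The derivatives of $w\omega$ are bounded independently of $w$. Also, $DS_p(\omega t)$ is a polynomial in $w\omega t$ whose coefficients are at most $3D/w^p\leq3$ in absolute value. So the norm of $f$ in $C^{r-1,1}(\Omega)$ is at most $C\mu$, uniformly in $J$ and $w$. Fix a constant $\mu\leq\min\{\frac12,\frac{\sigma_n}{12}\}$ for which $\nabla f$ is $\sigma_n$-Lipschitz on $\Omega$.

The \emph{valley} consists of the ray $\{se_1:s\leq0\}$ and the set $\{t=0,\ s<-1\}$. There $\nabla f=\mu\beta D\omega S_p'(0)e_n$, which is zero if $p=3$ and a nonnegative multiple of $e_n$ if $p=2$. The \emph{ridge} is the curve $se_1+\omega(s)^{-1}e_n$, $s\leq0$. By Lemma~\ref{lem:stair}(b), $\nabla f=0$ on it. The polygon joins the valley to the ridge, and we take $J$ so large that $\|\nabla f\|\leq\epsilon/2$ on the polygon. For $s\leq-2$ we have $f=\mu DS_p(t/w)$.

\emph{Step 2: the ascent.} Let $O$ be the set of interior points of $\Omega$ with $\|\nabla f\|<\epsilon$, and with $t>0$ if $p=2$. Suppose that $x_k$ lies in a closed ball contained in $O$, with center $z$. For a small fixed $\delta>0$, we may report $\tilde g_k=\delta(x_k-z)$. By \eqref{eq:accept},
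\[
x_{k+1}-z=(I-\delta H_k^{-1})(x_k-z).
\]
This is a contraction, uniformly in $H_k$. Using a chain of balls, we can therefore steer the iterates arbitrarily close to any point in the same component of $O$. If $p=3$, one component contains the valley, the polygon and the ridge, as far as they lie in the interior of $\Omega$.

If $p=2$, we must also steer along the bound. Near the valley and within the plane $t=0$, the tangential part of $\nabla f$ has norm less than $\epsilon/4$, and $\partial_tf>-\epsilon/4$. For a target $z$ in the plane, we may report
\[
\tilde g_k=(\partial_tf(x_k)+\epsilon/2)e_n+\delta(x_k-z).
\]
For small $\delta$, the bound is active in Step 3, with multiplier at least $\epsilon/4-O(\delta)$. The tangential coordinates then contract as above, with $H_k$ replaced by its leading principal submatrix of order $n-1$. In this way we approach the origin, where $\nabla f=0$. Reporting $\tilde g_k=-\delta e_n$ then moves the iterate into $O$. The points with $t>0$ in a thin neighborhood of the polygon and the ridge form a connected subset of $O$.

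In both cases, we can thus move from the valley to a point with $\frac34w<t<w$ that is within $\frac12$ of the ridge point $-(3+\sigma_1/\sigma_n)e_1+we_n$.

\emph{Step 3: the fall.} Now report exact gradients, so that unit steps are accepted. While $s\leq-2$, the step is $-\partial_tf(x_k)H_k^{-1}e_n$, shortened if it would cross the bound. Its length is at most $\sigma_1/\sigma_n$ times the decrease in $t$. Unless the bound is reached, $u=t/w$ decreases by an amount between
\[
\frac{\mu D}{\sigma_1w^2}S_p'(u)\qquad\text{and}\qquad\frac{D}{12w^2}S_p'(u).
\]
Since $D\leq w^2$, the decrease is at most $u/2$ when $p=3$. So $u$ stays nonnegative, the total displacement is at most $\sigma_1/\sigma_n$, and $s<-2$ throughout. The iterates reach the valley if $p=2$, and converge to a point of it if $p=3$. Either way, Step 2 can be started again after finitely many iterations, and we repeat the cycle forever.

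Each decrease in $u$ is at most $D/(6w^2)$. Hence, in every cycle, at least $\lfloor3w^2/D\rfloor\geq w^2/D$ consecutive iterates have $u\in[\frac14,\frac34]$. At these iterates, both $\partial_tf$ and $t$ are at least $\mu D/(2w)$. Therefore
\begin{equation}\label{eq:lower}
E_T\geq\frac{\mu D}{2w}\qquad\text{whenever }T\leq w^2/D .
\end{equation}

\emph{Step 4: the parameters.} For (a) and (b), let $J$ be the least integer with $h^{r-1}\leq\epsilon/C_1$, where $C_1$ is a large constant. Then the requirement of Step 1 holds, and $h^{r-1}\asymp\epsilon$. If $r>n$, we have $D\asymp\epsilon^q$ and $D\leq\epsilon^q$. So $w=\max\{D^{1/p},\sqrt{DT}\}\leq1$, and \eqref{eq:lower} gives $E_T\geq\frac\mu2\min\{D^{1-1/p},\sqrt{D/T}\}$. This is (a). If $r=n$, then $D\asymp|\log\epsilon|^{-n}$, and the choice $p=3$, $w=D^{1/3}$ gives (b).

For (c), let $f_J$ be the objective with $p=3$ and $w=1$. By the Arzel\`a--Ascoli theorem, a subsequence converges in $C^1(\Omega)$ to a function $f\in C^{r-1,1}(\Omega)$. Given the noise bounds, choose a large $J$ with $|f-f_J|\leq\epsilon_f$ and $\|\nabla f-\nabla f_J\|\leq\epsilon/2$ on $\Omega$. The run constructed for $f_J$ with gradient errors at most $\epsilon/2$ is an admissible run for $f$. It has $E_1\geq\mu D/2-\epsilon/2$, and $D\asymp1$.
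\end{proof}

Part (a) matches the bounds on $E_T$ from Theorems~\ref{thm:weak} and \ref{thm:strong} up to constant factors, for all $T\leq\epsilon^{-q}$. In particular, choosing among a fixed number of final iterates does not improve either exponent. The bound constrained examples satisfy LICQ, so the loss from $2q/3$ to $q/2$ is caused by the failure of strict complementarity alone. Steps 2 and 3 also work for gradient steps with $\alpha_k\to0$ and $\sum\alpha_k=\infty$, so Corollary~\ref{cor:sgd} is sharp as well.

\subsection{Discussion of the Noise Model}

The examples above use gradient errors chosen by an adversary. We give two further examples in which the limiting error is not proportional to $\eta$.

\paragraph{Relaxation alone.} Add a variable $y$ and the term $y^2/2$ to the problem of Proposition~\ref{prop:poly}, and start with $y=\epsilon$. Use exact evaluations, with $\epsilon_g=0$ and with $\epsilon_f=\epsilon^2$ in \eqref{eq:ls}. In the original cycle, each error is supported on a set $I$ of coordinates in which the gradient $g^I$ and the step $d^I$ can be taken to have norm at most $\epsilon/2$. On these coordinates and $y$, let $H_k$ be the BFGS update of the identity that maps $(d^I,-2y)$ to $-(g^I,y)$. Let $H_k$ be the identity elsewhere. The two vectors have norms of order $\epsilon$ and inner product at least $\frac74\epsilon^2$, so the eigenvalues of $H_k$ lie in a fixed positive interval. The step reproduces the original one and changes the sign of $y$. It is accepted, since the actual reduction is at least $P_k-\frac32\epsilon^2$. Thus the relaxed line search can drive the same excursions by itself, and the term $\sqrt{\epsilon_f}$ in $\eta$ is needed.

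\paragraph{Random noise.} Let $f(s,t)=(t^2-s^4)^2+s^8$, whose only stationary point is its minimizer at the origin. Take $H_k=I$, exact values, $\epsilon_f=\epsilon^2$, and independent errors $\xi_k$ that are uniform on the disk of radius $\epsilon$. Near the origin $\nabla f$ is $\frac12$-Lipschitz. So unit steps are accepted, and $f(x_{k+1})\leq f(x_k)-\frac12\|\nabla f(x_k)\|^2+\frac12\epsilon^2$. A fixed small level set $U$ is therefore invariant when $\epsilon$ is small.

Let $\bar s=(\epsilon/32)^{1/7}$. For $0\leq s\leq\bar s$ and $0\leq t\leq s^2$ we have $|\partial_sf|\leq\epsilon/2$. From any point of $U$, exact steps approach the origin. Admissible errors then lead along the $s$-axis to $(\bar s,0)$, make $t$ positive, and cancel $\partial_sf$. The coordinate $t$ then grows through $[\frac14\bar s^2,\frac34\bar s^2]$, where $|\partial_tf|>\bar s^6/2$. By continuity and the compactness of $U$, such a gradient is reached within a fixed number of steps with probability bounded away from zero, from any point of $U$. Hence every run started in $U$ has $E_1\geq\frac12(\epsilon/32)^{6/7}$ almost surely.

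\section{Conclusions}

We have determined how far the iterates of a noise tolerant SQP method can move from stationarity after they have reached the critical region. With $r>n$ derivatives, the worst-case limiting KKT residual is of order $\eta^{q/2}$, where $q=(r-n)/(r-1)$. It is of order $\eta^{2q/3}$ under linear independence and strict complementarity, and the same exponent governs the biased stochastic gradient method. With $r<n$, an arbitrarily small noise can sustain an error of constant size.

For implementations, the results support returning the iterate with the smallest predicted reduction over a window that grows as the noise decreases. We have not determined the exact rate at $r=n$, the optimal almost sure exponent for independent noise, or the limiting accuracy when \eqref{eq:mf} fails.

\end{document}
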